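# The Exact Cost of Complete Uncoupledness for Pure Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a *completely uncoupled* dynamic, a player sees nothing but his own actions and payoffs. Babichenko proved that such dynamics cannot settle on a pure Nash equilibrium (PNE) in almost every game that has one. We determine how often they must leave equilibrium.

Our first result is that the optimal expected number of non-equilibrium periods up to time $t$, in generic $n$-player games with a PNE, is $n\log_2\log t+O(1)$. The lower bound allows arbitrary memory, and it holds with probability one in almost every game.

Our second result treats arbitrary information about the population of players. We give a necessary and sufficient condition for convergence to PNE to be possible. When it fails, the optimal number is of order $\log\log t$, and we identify the leading constant.

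## 1 Introduction

A dynamic is *uncoupled* if no player's strategy uses the payoff functions of the others. Hart and Mas-Colell [8] showed that uncoupled players who observe each other's actions can reach a PNE, whenever there is one, and stay there. In a *completely uncoupled* dynamic, a player observes only his own actions and payoffs, and he is not told the number of players. The following is known for generic games.

- Regret testing (Foster and Young [6], Germano and Lugosi [7]) leads to approximate mixed equilibria. Trial-and-error learning (Young [14]) plays a PNE with frequency $1-\varepsilon$.

- Babichenko [2, Theorem 1] proved that finite-memory strategies cannot play a PNE with frequency 1, and observed that unbounded memory makes this possible. The journal version [3] shows that almost sure convergence of play to PNE is impossible with any memory (see also [13, Section 8.2]).

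- Convergence becomes possible if the players have different action sets, know their indices, or know their number [2, Theorems 9 and 10].

Call a period in which no PNE is played a *miss*. By these results the number of misses up to time $t$ can be $o(t)$, but it cannot stay bounded. Two questions remain.

1. How many misses are needed?
2. Exactly which information removes the impossibility, and what is partial information worth?

We answer both. The table gives the optimal expected number of misses with $n$ players. The meaning of "optimal" and the number $\rho$ are specified in Corollary 4 and Section 4.1.

| Information | Earlier results | This paper |
|---|---|---|
| None | unbounded, $o(t)$ | $n\log_2\log t+O(1)$ |
| One designated leader | | $(n-1+o(1))\log_2\log t$ |
| Parity of $n$ | | $(n+o(1))\log_3\log t$ |
| Own index, or $n$ | convergence | $O(1)$ |
| Arbitrary | | $O(1)$ or $(1+o(1))\log_\rho\log t$ |

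The optimal rule in the first row is simple once an equilibrium has been found. Each player experiments with a small probability, and he *squares* this probability after each of his experiments.

Several ingredients come from earlier work. From [2] we take the embedding of a game in the diagonal of a game with one more player, signalling through generic payoffs, and the detection of hidden players by an unfamiliar payoff. That identical agents may act in unison is a classical obstacle in anonymous networks (Angluin [1], Itai and Rodeh [9]). Chlebus, De Marco and Talo [5] bound the probability of this event in terms of the random bits used, and Zhang, Combes and Yang [15] study error exponents for symmetry breaking. Doubly logarithmic bounds occur in other problems, such as pricing by repeated squaring [10] and leader election [4]. The form of our lower bound, in which good performance in some environments forces exploration in others, follows Lai and Robbins [11]. The main new step is a pathwise bound on how much randomness the players can put into the play with a given number of misses.

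Section 2 sets up the model. Section 3 states the lower bound. Section 4 states the matching upper bound and the result on additional information. The proofs are in Section 5, and Section 6 contains remarks.

## 2 The Model

### 2.1 The Game

There are $n\ge1$ players. Player $i$ has a finite action set $A^i$, with $|A^i|\geq 2$, taken from a fixed countable ordered set. Put $A=A^1\times\dots\times A^n$. A game is a profile $u=(u^1,\dots,u^n)$ of payoff functions $u^i:A\to(0,1)$; any other bounded range can be rescaled to this one. The set of games is the cube $U_A=(0,1)^{n|A|}$.

For $d\in\mathbb N^n\setminus\{0\}$, where $\mathbb N=\{0,1,\dots\}$, let $A[d]$ be the action profile set obtained by replacing each player $i$ with $1+d_i$ *copies*, each with action set $A^i$. We write $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, $|d|=\sum_i d_i$, and $\|\cdot\|$ for the maximum norm. Logarithms without a base are natural.

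### 2.2 The Dynamic Setup and Strategy Mappings

The game is played at $t=1,2,\dots$, and $a(t)$ is the realized profile. A *completely uncoupled strategy* of player $i$ is a Borel map from his observations $(a^i(s),u^i(a(s)))_{s<t}$ to mixed actions. Players randomize independently. A *mapping* $\varphi$ assigns such a strategy to each action set, and player $i$ uses $\varphi(A^i)$. Memory is unrestricted unless we say otherwise.

### 2.3 Genericity

"Almost every game" refers to Lebesgue measure on $U_A$. A game is *generic* if each $u^i$ is one-to-one on $A$; almost every game is generic. Let $G_A$ be the set of generic games that have a PNE. It has positive measure.

### 2.4 Types of Convergence

Let $N(t)$ be the number of misses in periods $1,\dots,t$. Convergence of play to PNE implies $N(\infty)<\infty$, and convergence with frequency 1 means $N(t)=o(t)$. For a given mapping, $\bar N_A(t)$ denotes the Lebesgue average of $\mathbb E_uN(t)$ over $u\in G_A$.

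## 3 Impossibility Result for Pure Nash Equilibria in Generic Games

A mapping that does moderately well when a player is duplicated must keep leaving equilibrium when he is not. For $0\le\beta<1$ put
$$b=b(\beta)=1+\frac1{1-\beta},$$
so that $b(0)=2$.

**Theorem 1.** *Fix a mapping, an action profile set $A$, a nonempty set $I$ of its players, and $\beta\in[0,1)$.*

*(a) If $\bar N_{A[d]}(t)=o(t)$ for some $d\neq0$, then $N(\infty)=\infty$ almost surely in almost every game in $U_A$.*

*(b) If $\bar N_{A[e_i]}(t)=O(t^\beta\log t)$ for all $i\in I$, then almost surely in almost every game in $U_A$,*
$$N(t)\ \ge\ |I|\log_b\log t-D\qquad\text{for all }t\ge2. \tag{1}$$
*Here $D\ge0$ is a random variable with finite expectation over the play and a uniformly drawn game.*

*(c) Suppose instead that $\mathbb E_vN(t)=O(t^\beta\log t)$ for every $i\in I$ and $v\in G_{A[e_i]}$, with a constant that may depend on $v$. Then (1) holds almost surely in every generic $u\in U_A$, with $\mathbb E_uD<\infty$.*

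Part (a) contains the impossibility results for PNE in [2, 3], and it is close to what their argument gives. Indeed, if $A^1=A^2$, then $A$ is obtained from $A^{-1}=A^2\times\dots\times A^n$ by duplicating a player. Convergence with frequency 1 in almost every game of $G_A$ gives $\bar N_A(t)=o(t)$, by bounded convergence. Hence $N(\infty)=\infty$ in almost every game on $A^{-1}$, so play does not converge there. If the strategies are finite automata, the memory states and actions form a finite Markov chain. A state visited infinitely often then has positive frequency, so convergence with frequency 1 fails too.

Parts (b) and (c) give the rate. They have the following unconditional consequence.

**Corollary 2.** *If $A^1=A^2$, then every mapping satisfies*
$$\limsup_{t\to\infty}\frac{\max\{\bar N_A(t),\bar N_{A^{-1}}(t)\}}{\log_2\log t}\ \ge\ 1 .$$

To see this, apply (b) to $A^{-1}$ if $\bar N_A(t)=O(\log t)$. Otherwise the upper limit is infinite.

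## 4 Possibility Results for Pure Nash Equilibria in Generic Games

The bound (1) is attained up to the additive term, for every $\beta$ and for all $A$ at once.

**Theorem 3.** *For every $\beta\in[0,1)$ there is a mapping with the following properties. For every $A$ with $n$ players and every $u\in G_A$, almost surely $N(t)\le n\log_b\log t+O(1)$. Moreover,*
$$\mathbb E_uN(t)\le n\log_b\log t+3n^2t^\beta+C_{A,\beta}\qquad(t\ge2).$$

Taking $I$ to be the set of all players in Theorem 1, and $\beta=0$ in both theorems, we obtain:

**Corollary 4.** *Some mapping satisfies $\bar N_A(t)\le n\log_2\log t+O(1)$ for every $A$. Any mapping with $\bar N_A(t)=O(\log t)$ for every $A$ satisfies $\bar N_A(t)\ge n\log_2\log t-O(1)$ for every $A$.*

Theorem 1 assumes a rate either on average, in (b), or in every generic game, in (c). If one discards a null set of games and also allows arbitrary game-dependent constants, then no rate can be added to (a).

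**Proposition 5.** *Let $r(t)\geq 0$ be nondecreasing and unbounded. There is a mapping such that, for every $A$ and almost every $u\in G_A$, we have $N(t)\le r(t)+C(u)$ for all $t$.*

### 4.1 Complete uncoupledness with additional information

Fix a countable set of *types*. A type specifies an action set and possibly a label, such as an index or the parity of $n$. A *population* is a finite list $\theta=(\theta^1,\dots,\theta^n)$ of types. An *information structure* is any family $\mathcal F$ of populations that is closed under reordering. A mapping now assigns a strategy to each type, and it is evaluated only on populations in $\mathcal F$. The notations $\theta[d]$, $G_\theta$ and $\bar N_\theta$ are as before, with copies having the same type as the original.

For $\theta\in\mathcal F$ let
$$V(\theta)=\{d\in\mathbb N^n\setminus\{0\}:\ \theta[d]\in\mathcal F\}.$$
If $V(\theta)\neq\emptyset$, define for $y\in\mathbb R^n_+$
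$$g(y)=\min_{d\in V(\theta)}d\cdot y,\qquad T_iy=y+g(y)e_i .$$
Only the coordinatewise minimal elements of $V(\theta)$ matter, and by Dickson's lemma there are finitely many. For a word $w$ in the letters $1,\dots,n$, let $T_w$ apply the corresponding maps in order. Put
$$\alpha_k=\max_{|w|=k}\|T_w\mathbf 1\|,\qquad \rho(\theta)=\lim_{k\to\infty}\alpha_k^{1/k}.$$
The limit exists and exceeds 1 (Lemma 11). It is a nonlinear analogue of the joint spectral radius of Rota and Strang [12].

Informally, $y^i$ is the evidence that player $i$ is not several players acting in unison. The players can afford to wait $e^{g(y)}$ periods for the next experiment. An experiment by $i$, timed at random in such a window, adds $g(y)$ to $y^i$.

**Theorem 6.** *Let $\mathcal F$ be any information structure.*

*(a) There is a mapping such that, for all $\theta\in\mathcal F$, $N(\infty)<\infty$ almost surely in almost every game of $G_\theta$, if and only if $V(\theta)=\emptyset$ for all $\theta\in\mathcal F$.*

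*(b) A single mapping achieves the following for every $\theta\in\mathcal F$, uniformly in $u\in G_\theta$. If $V(\theta)=\emptyset$, play is absorbed at a PNE in bounded expected time. Otherwise $\mathbb E_uN(t)\le(1+o(1))\log_{\rho(\theta)}\log t$.*

*(c) Suppose a mapping has $\bar N_\theta(t)=O(\log t)$ for all $\theta\in\mathcal F$. Then, for every $\theta\in\mathcal F$ with $V(\theta)\ne\emptyset$,*
$$\liminf_{t\to\infty}\frac{N(t)}{\log_{\rho(\theta)}\log t}\ge1$$
*almost surely in almost every game. The same holds with $\bar N_\theta(t)$ in place of $N(t)$.*

Different action sets, known indices and a known number of players all satisfy the condition in (a). So does the case in which each player knows only how many players share his action set.

If $g(y)=c\min_{i\in I}y^i$, then $\rho=(1+c)^{1/|I|}$, again by Lemma 11. With one designated leader, $c=1$ and $I$ consists of the other players. With known parity, $c=2$ and $I$ consists of all players. This gives the table in the introduction. A known upper bound $P$ on the number of players leaves $\rho=2^{1/n}$ for every $n<P$.

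## 5 Proofs

Put $\ell(t)=\log(t+2)$, which exceeds 1 for $t\geq1$. The letter $C$ denotes positive constants that may change from line to line. They never depend on $t$, $k$, $\delta$, the payoffs or the play.

**Proof of Theorem 1.** We set up notation and deduce the theorem from Lemmas 7–10, which follow. Let $f^i$ be the strategy of player $i$. All we use about the strategies on $A[d]$ is that every copy of $i$ plays $f^i$.

For $\delta\in(0,\frac12]$, a *$\delta$-cell* is the set of games with payoffs in $(0,1-\delta)$ in which each player has a prescribed strict ranking of $A$. A *basic prior* is either the uniform distribution on a $\delta$-cell or a point mass at a generic game. A basic prior is a product $\mu=\mu^1\times\dots\times\mu^n$. All its games have the same set $S$ of PNE. By genericity, no two elements of $S$ differ in exactly one coordinate.

Draw $u$ from $\mu$ and let the players play. For a history $h=(a(1),\dots,a(t))$ put
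$$\pi^i(h)=\int\prod_{s\le t}f^i\Big(\big(a^i(r),u^i(a(r))\big)_{r<s}\Big)\big(a^i(s)\big)\,d\mu^i(u^i).$$
Then $\mathbb P_\mu(h)=\prod_i\pi^i(h)$; this is the familiar rectangle property of communication protocols. If $\mathbb P_\mu(h)>0$, the ratio $x^i_h(a^i)=\pi^i(h,a)/\pi^i(h)$ depends on $a$ only through $a^i$, and it is a probability vector on $A^i$. So, given $h$, the next actions are independent with laws $x_h^i$.

With $h(t)$ the realized history, define the *surprise* of player $i$ and its running total by
$$\eta^i(t)=-\log x^i_{h(t-1)}(a^i(t)),\qquad H^i(t)=\sum_{s\le t}\eta^i(s)=-\log\pi^i(h(t)).$$
Also put
$$q_d(t)=\mathbb E_\mu e^{-d\cdot H(t)},\qquad \zeta(t)=\sum_i\eta^i(t)-1_{\{a(t)\notin S\}}\max_i\eta^i(t)\ \geq 0 .$$

*Proof of (a).* Let $\mu$ be uniform on a $\delta$-cell. By Lemma 7, $q_d(t)\to0$, so $d\cdot H(\infty)=\infty$ almost surely. On the event $N(\infty)<\infty$, Lemma 8 gives $\sum_t\zeta(t)<\infty$. On that event $\sum_iH^i(\infty)$ differs from this sum by finitely many finite terms. So the event is null. Countably many cells cover the generic games, which proves (a).

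*Proof of (b).* We prove a more general claim, for use in Theorem 6. Given a finite nonempty $V\subset\mathbb N^n\setminus\{0\}$, put
$$g(y)=\frac1{1-\beta}\min_{d\in V}d\cdot y,\qquad T_iy=y+g(y)e_i .$$
For $\lambda>1$, a *$\lambda$-gauge* for $g$ is a nondecreasing Lipschitz function $\psi:\mathbb R_+^n\to\mathbb R_+$ such that
$$\psi(0)=0,\qquad g\le C\psi,\qquad \psi(T_iy)\le\lambda\psi(y)\quad\text{for all }i,y.$$

*Claim. If $g$ has a $\lambda$-gauge and $\bar N_{A[d]}(t)=O(t^\beta\log t)$ for all $d\in V$, then $N(t)\ge\log_\lambda\log t-D$ for all $t\geq2$, with $D$ as in (b).*

Let $Z=\sup_{t\geq1}\ell(t)\lambda^{-N(t)}$. For the uniform prior on a $\delta$-cell, Lemma 7 and $q_d(0)=1$ give
$$q_d(t-1)\le L\,t^{\beta-1}\ell(t)\qquad(t\ge1,\ d\in V) \tag{2}$$
with $L=C\delta^{-C}$. By Lemma 9, $\mathbb E_\mu Z\le C(1+\log(1/\delta))$.

The $\delta$-cells are disjoint and cover all of $U_A$ except a set of measure at most $n|A|\delta$. Take $\delta=1/z$ and use Markov's inequality. For a uniformly drawn game we get
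$$\mathbb P(Z>z)\le C(1+\log z)/z\qquad(z\ge2).$$
So $D=\max\{0,\log_\lambda Z\}$ has finite expectation, and $N(t)\ge\log_\lambda\ell(t)-D$. This proves the Claim.

Now take $V=\{e_i:i\in I\}$. Then $g(y)=(b-1)\min_{i\in I}y^i$, and Lemma 10 gives a gauge with $\lambda=b^{1/|I|}$. This is (b).

*Proof of (c).* Let $\mu$ be the point mass at $u$. Lemma 7 gives (2) with some finite $L$. Lemmas 9 and 10 then give $\mathbb E_uZ<\infty$, and we define $D$ as before. ∎

**Lemma 7.** *Let $d\ne0$. If $\mu$ is uniform on a $\delta$-cell, then $t\,q_d(t)\le C\delta^{-C}\bar N_{A[d]}(t)$ for all $t$. If $\mu$ is a point mass at a generic game, then some $v\in G_{A[d]}$ satisfies $t\,q_d(t)\le\mathbb E_vN(t)$ for all $t$.*

**Proof.** In the second case choose $\delta$ so that all payoffs are below $1-\delta$. The *diagonal* of $A[d]$ is the set of profiles in which all copies of each player act alike. We identify it with $A$. Fix a profile $a^*$ off the diagonal.

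Construct a game $v$ on $A[d]$ as follows. Every payoff at $a^*$ lies in $(1-\frac\delta2,1)$. Every other off-diagonal payoff lies in $(1-\delta,1-\frac\delta2)$. Each copy of $i$ draws his payoff function on the diagonal from $\mu^i$, independently of all other players. Then $a^*$ is a PNE. No diagonal profile is a PNE, because a copy of a player with $d_i\geq1$ gains by leaving the diagonal.

Fix the off-diagonal payoffs. Along a diagonal history only diagonal payoffs are observed. Averaging over them, the probability that the first $t$ profiles are all diagonal equals
$$\sum_{h\in A^t}\prod_i\pi^i(h)^{1+d_i}=q_d(t).$$
On this event $N(t)=t$.

For a point mass, choose distinct off-diagonal payoffs, so that $v\in G_{A[d]}$. For a cell, draw them independently and uniformly from their intervals. Then $v$ is uniform on a set that lies in $G_{A[d]}$ up to a null set and has measure
$$\left(\frac{(1-\delta)^{|A|}}{|A|!}\Big(\frac\delta2\Big)^{|A[d]|-|A|}\right)^{n+|d|}\ \ge\ \delta^C/C .$$
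Since $G_{A[d]}$ has measure at most 1, $\bar N_{A[d]}(t)$ is at least this measure times $t\,q_d(t)$. ∎

The next lemma says that little surprise is produced beyond that of one player per miss. This is the source of the factor $|I|$ in (1).

**Lemma 8.** *Under a basic prior there is a random variable $Q\geq0$ with $\mathbb E_\mu Q\le C$ such that $\sum_{s\le t}\zeta(s)\le Q\,(N(t)+1)^2$ for all $t$.*

**Proof.** Condition on $h(t-1)$, and let $r$ be the conditional probability of a miss at $t$. We show that
$$\mathbb E_\mu[\zeta(t)\mid h(t-1)]\le2n(1+\log|A|)\,r. \tag{3}$$
The conditional mean of $\eta^i(t)$ is an entropy, so it is at most $\log|A^i|$. This proves (3) when $r\ge1/(2n)$.

Suppose $r<1/(2n)$. For each $a^{-i}$, at most one $a^i$ gives a profile in $S$. By independence, a most likely action $\hat a^i$ of player $i$ therefore has probability at least $1-r$. The profile $\hat a$ has probability at least $1-nr>\frac12>r$, so $\hat a\in S$.

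Let $J=\{i:a^i(t)\ne\hat a^i\}$. Each $i\notin J$ has $\eta^i(t)\le-\log(1-r)\le2r$. If $|J|=1$, then $a(t)\notin S$, and the largest surprise is subtracted in $\zeta(t)$. Hence in all cases
$$\zeta(t)\le2nr+\sum_i\eta^i(t)\,1_{\{J\setminus\{i\}\ne\emptyset\}} .$$
The $i$-th indicator is conditionally independent of $\eta^i(t)$ and has mean at most $nr$. This gives (3).

Put $Q=\sum_t\zeta(t)/(N(t-1)+1)^2$. The stated inequality holds because $N$ is nondecreasing. By (3),
$$\mathbb E_\mu Q\le C\,\mathbb E_\mu\sum_t\frac{1_{\{a(t)\notin S\}}}{(N(t-1)+1)^2}\le C\sum_{k\ge1}k^{-2}.\qquad∎$$

**Lemma 9.** *Suppose that $g$ has a $\lambda$-gauge $\psi$, and that a basic prior satisfies (2) with $L\ge1$. Then $\mathbb E_\mu Z\le C(1+\log L)$, where $C$ depends only on $A,V,\beta,\lambda,\psi$.*

**Proof.** Let
$$W=\sum_{d\in V}\sum_{s\ge1}\frac{e^{-d\cdot H(s-1)}}{s^\beta\ell(s)^3},\qquad M=\sup_{i,t}\big(\eta^i(t)-\log(t\,\ell(t)^2)\big)^+ .$$
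The series $\sum_s1/(s\,\ell(s)^2)$ converges. So (2) gives $\mathbb E_\mu W\le CL$. Also $\mathbb P_\mu(\eta^i(t)>x)\le|A^i|e^{-x}$, so a union bound gives $\mathbb P_\mu(M>x)\le Ce^{-x}$ for $x\geq0$. Put
$$K=1+\log(1+W)+M+Q.$$
By Jensen's inequality and Lemma 8, $\mathbb E_\mu K\le C(1+\log L)$. It remains to show that $Z\le CK$ along every play with $K<\infty$.

The terms of the inner sum in $W$ are nonincreasing in $s$. Hence $W\ge t^{1-\beta}\ell(t)^{-3}e^{-d\cdot H(t-1)}$ for all $t$ and all $d\in V$. This and the definition of $M$ give
$$\log t\le g(H(t-1))+C\log\ell(t)+CK, \tag{4}$$
$$\eta^i(t)\le\log t+2\log\ell(t)+K. \tag{5}$$

Define $y_0=0$. If the $(k+1)$-st miss occurs at time $t$, choose a player $i$ with the largest surprise at $t$, and put $y_{k+1}=y_k+\eta^i(t)e_i$. Write $\psi_k=\psi(y_k)$.

Fix $t$ and let $k=N(t-1)$. By Lemma 8, $H(t-1)\le y_k+K(k+1)^2\mathbf 1$. Since $g$ is nondecreasing and Lipschitz, (4) yields
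$$\log t\le g(y_k)+C\log\ell(t)+CK(k+1)^2. \tag{6}$$
We have $\ell(t)\le\log t+\log3$, and $C\log\ell(t)$ is at most $\ell(t)/2$ plus a constant. Using $g\le C\psi$, we get
$$\ell(t)\le C\big(\psi_k+K(k+1)^2\big). \tag{7}$$
In particular, $\log\ell(t)\le\sqrt{\ell(t)}\le C(\sqrt{\psi_k}+K(k+1)^2)$. Substituting this in (5) and (6) gives, for every $i$,
$$\eta^i(t)\le g(y_k)+C\big(\sqrt{\psi_k}+K(k+1)^2\big).$$
Apply this at the time of the $(k+1)$-st miss. The properties of a gauge imply
$$\psi_{k+1}\le\lambda\psi_k+C\big(\sqrt{\psi_k}+K(k+1)^2\big).$$

Put $z_k=1+\lambda^{-k}\psi_k$. Then $z_0=1$ and $\sqrt{\psi_k}\le\lambda^{k/2}z_k$, so
$$z_{k+1}\le(1+C\lambda^{-k/2})z_k+CK(k+1)^2\lambda^{-k}.$$
Both $\prod_k(1+C\lambda^{-k/2})$ and $\sum_k(k+1)^2\lambda^{-k}$ are finite. Hence $\psi_k\le CK\lambda^k$ whenever $y_k$ is defined. By (7), $\ell(t)\le CK\lambda^{N(t-1)}\le CK\lambda^{N(t)}$ for all $t$. ∎

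**Lemma 10.** *If $g(y)=c\min_{i\in I}y^i$ with $c>0$, then $g$ has a $\lambda$-gauge for $\lambda=(1+c)^{1/|I|}$.*

**Proof.** Let $m=|I|$ and
$$\psi(y)=\min\sum_{j=0}^{m-1}\lambda^jy^{i_j},$$
where the minimum is over all orderings $(i_0,\dots,i_{m-1})$ of $I$. Only the inequality $\psi(T_iy)\le\lambda\psi(y)$ for $i\in I$ needs checking. Take an ordering that is optimal for $y$, and say $i=i_p$. Move $i$ to the front, and use the new ordering to bound $\psi(T_iy)$. This gives
$$\lambda\psi(y)-\psi(T_iy)\ \ge\ (\lambda^{p+1}-1)y^{i_p}+\sum_{j>p}(\lambda^{j+1}-\lambda^j)y^{i_j}-g(y).$$
The coefficients of the coordinates are positive and sum to $\lambda^m-1=c$. So the right side is nonnegative. ∎

**Proof of Theorem 3.** We first describe a procedure that leaves the timing of experiments open. It adapts the constructions in [2, Theorems 9 and 12], and it serves for all our positive results. For now, a player's type is his action set.

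In period 1 everyone plays his first action and records the payoff. In a *poll*, each player answers a question, playing his second action for yes and his first for no. In a generic game, his payoff equals the recorded one exactly when nobody says yes. So everyone learns whether somebody said yes.

The players maintain an ordered partition into *groups*, each of a single type. Everyone knows the list of the groups' types and which group is his own. The sizes of the groups are unknown. A profile is *uniform* if the members of each group act alike.

*Step 1 (sorting).* Fix an enumeration of the types. For $j=1,2,\dots$ poll "is your type the $j$-th?" and "does your type come after the $j$-th?". Stop when the second question gets no yes. Each type that is present forms a group.

*Step 2 (search).* Play all uniform profiles in lexicographic order. Each player stores his payoffs in a table. Then, for each uniform $a$, poll "does your table show a gain for you from changing only your group's action at $a$?". The *candidate* is the first $a$ that gets no yes, or the first uniform profile if there is none.

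*Step 3 (rest).* In each period a player either plays his part of the candidate or *experiments*, by playing the first of his other actions. If the resulting profile is uniform, everyone identifies it from his table, and Step 3 continues. Otherwise, by genericity, everyone receives a payoff that is not in his table, and all go to Step 4.

*Step 4 (splitting).* For each group, two polls reveal whether it contains a player who has just experimented and whether it contains one who has not. Every group that contains both is split in two accordingly. Return to Step 2.

A player whose observations are inconsistent with the procedure plays his first action. This never happens in a generic game. The resulting strategies are Borel and completely uncoupled. For $u\in G_A$ we have:

- (F1) Step 4 occurs at most $n-1$ times. So the number of periods outside Step 3 is bounded by a constant that depends only on the population.
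- (F2) When all groups are singletons, the candidate is a PNE.

We now specify the experiments. Let $\varepsilon_k=2^{-b^k}$. A player who has experimented $k$ times so far experiments with probability $\varepsilon_k$ in each rest period.

Number the rest periods consecutively across all visits to Step 3. The experiments of player $i$ then form a 0–1 sequence $\xi^i$, whose successive waiting times are independent and geometric with parameters $\varepsilon_0,\varepsilon_1,\dots$. The sequences of different players are independent. Let $X^i(t)=\sum_{s\le t}\xi^i(s)$. Let $\sigma_{ij}$ be the first index at which $\xi^i$ and $\xi^j$ differ, and let $\sigma=\max_{i<j}\sigma_{ij}$, with $\sigma=0$ if $n=1$. In every rest period after the $\sigma$-th, all groups are singletons. By (F1) and (F2),
$$N(t)\le C+\min\{\sigma,t\}+\sum_iX^i(t). \tag{8}$$

*The number of experiments.* If $X^i(t)\geq k+1$, then the waiting time with parameter $\varepsilon_k$ is at most $t$. So $\mathbb EX^i(t)\le\sum_k\min\{1,t\varepsilon_k\}$. For fixed $c>0$ and $\lambda>1$,
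$$\sum_{k\ge0}\min\{1,te^{-c\lambda^k}\}\le\log_\lambda\log t+O(1)\qquad(t\ge2). \tag{9}$$
Indeed, if $k_0$ is the least $k\geq0$ with $c\lambda^k\ge\log t$, then the term with index $k_0+j$ is at most $2^{1-\lambda^j}$. Thus $\mathbb EX^i(t)\le\log_b\log t+C$.

The waiting time with parameter $\varepsilon_k$ is at most $\varepsilon_k^{-1/2}$ with probability at most $\varepsilon_k^{1/2}$. By the Borel–Cantelli lemma, it exceeds $2^{b^k/2}$ for all large $k$. Hence $X^i(t)\le\log_b\log t+O(1)$ almost surely.

*The separation time.* Say that $i$ and $j$ are *at level $k$* if their sequences have agreed so far and contain $k$ ones each. Once reached, level $k$ lasts at most $1/\varepsilon_k$ rest periods in expectation. It leads to level $k+1$ with probability $\varepsilon_k/(2-\varepsilon_k)\le\frac23\varepsilon_k$. Since $1/(b-1)=1-\beta$, level $k$ is reached with probability at most
$$\big(\tfrac23\big)^k\,2^{-(b^k-1)/(b-1)}\le2\big(\tfrac23\big)^k\varepsilon_k^{1-\beta}.$$
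So $\sigma_{ij}<\infty$ almost surely. Using $\min\{t,1/\varepsilon_k\}\le t^\beta\varepsilon_k^{-(1-\beta)}$, we also get
$$\mathbb E\min\{\sigma_{ij},t\}\le\sum_k2\big(\tfrac23\big)^kt^\beta=6t^\beta .$$
Summing over pairs gives $\mathbb E\min\{\sigma,t\}\le3n^2t^\beta$. Both assertions now follow from (8). ∎

**Proof of Proposition 5.** Choose $s_1<s_2<\cdots$ with $r(s_k)\ge k$, and use the same procedure. A player experiments only in the rest periods $s_k$, and he does so exactly when the $k$-th binary digit of his first payoff is 1. In almost every game the players' first payoffs are distinct. Then all groups are singletons after a finite time that depends only on $u$. After the last search, misses occur only in the rest periods $s_k$, and at most $r(t)$ of these occur by time $t$. ∎

**Proof of Theorem 6.** *Proof of (b).* Use Steps 1–4 with the given types. Consider one visit to Step 3, and let $\tau$ be the list of the groups' types. The true population $\theta$ is a reordering of $\tau[d]$, where group $i$ has $1+d_i$ members and we put $\tau[0]=\tau$. The players know $\tau$ but not $d$. They experiment as follows.

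1. If $\tau\notin\mathcal F$, each player experiments with probability $\frac12$ in each period.
2. If $\tau\in\mathcal F$ and $V(\tau)=\emptyset$, nobody experiments.
3. Otherwise, take the function $g$ and the sequences $(i_k)$, $(y_k)$ that Lemma 11 gives for $\tau$, and put $\varepsilon_k=e^{-g(y_k)}\le1/e$. The visit runs through stages $k=0,1,\dots$. In stage $k$ only the members of group $i_k$ experiment, each with probability $\varepsilon_k$ per period. The stage ends at the first period with an experiment, which everyone notices.

We show that a visit with $d\ne0$ has finite expected length. In case 1 it ends with probability at least $\frac12$ in each period. Case 2 cannot occur, since $\tau[d]\in\mathcal F$.

In case 3 we have $d\in V(\tau)$. Stage $k$ has expected length at most $1/\varepsilon_k$. The visit survives the stage only if all members of group $i_k$ experiment together. If $d_{i_k}\ge1$, this has probability
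$$\frac{\varepsilon_k^{1+d_{i_k}}}{1-(1-\varepsilon_k)^{1+d_{i_k}}}\le\tfrac23\,\varepsilon_k^{d_{i_k}} .$$
Let $m_k$ be the number of $j<k$ with $d_{i_j}\ge1$. Stage $k$ is reached with probability at most
$$\big(\tfrac23\big)^{m_k}\prod_{j<k}\varepsilon_j^{d_{i_j}}=\big(\tfrac23\big)^{m_k}e^{-d\cdot(y_k-\mathbf 1)}\le\big(\tfrac23\big)^{m_k}e^{|d|}\varepsilon_k ,$$
because $d\cdot y_k\ge g(y_k)$. So the expected length of the visit is at most $e^{|d|}\sum_k(2/3)^{m_k}$. Now $d\cdot y_{j+1}\le(1+d_{i_j})\,d\cdot y_j$, and therefore
$$\frac{\rho(\tau)^k-1}{k}\le g(y_k)\le d\cdot y_k\le|d|\,(1+|d|)^{m_k}.$$
Since $\rho(\tau)>1$, $m_k$ grows at least linearly, and the series converges.

For a given $\theta$ there are finitely many possible pairs $(\tau,d)$, and at most $n-1$ visits have $d\ne0$. By (F1), a visit with $d=0$ begins within bounded expected time. In it, $\tau$ is a reordering of $\theta$. The visit never ends, and by (F2) its candidate is a PNE.

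If $V(\theta)=\emptyset$, play is now absorbed. Otherwise each stage contains one miss, and stage $k$ ends by time $t$ with probability at most $\min\{1,t\varepsilon_k\}$. For every $\lambda\in(1,\rho(\theta))$ there is $c>0$ with $g(y_k)\ge c\lambda^k$ for all $k$. By (9), $\mathbb E_uN(t)\le\log_\lambda\log t+O(1)$, uniformly in $u$. Let $\lambda\uparrow\rho(\theta)$.

*Proof of (c).* Apply the Claim in the proof of Theorem 1, with $\beta=0$ and with $V$ the set of minimal elements of $V(\theta)$. Lemma 11 gives a $\lambda$-gauge for every $\lambda>\rho(\theta)$. Let $\lambda\downarrow\rho(\theta)$ along a sequence. The statement about $\bar N_\theta$ follows from Fatou's lemma.

*Proof of (a).* Sufficiency follows from (b). For necessity, suppose that such a mapping exists and that $d\in V(\theta)$ for some $\theta\in\mathcal F$. Then $\bar N_{\theta[d]}(t)=o(t)$ by bounded convergence. The proof of Theorem 1(a) gives $N(\infty)=\infty$ almost surely in almost every game of $G_\theta$, a contradiction. ∎

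The arguments for the last lemma are adapted from standard ones for the joint spectral radius.

**Lemma 11.** *Let $V(\theta)\ne\emptyset$, and use the notation of Section 4.1.*

*(i) The limit $\rho=\rho(\theta)$ exists, and $2^{1/n}\le\rho<\infty$.*

*(ii) For every $\lambda>\rho$, the function $g$ has a $\lambda$-gauge.*

*(iii) There is a sequence $i_0,i_1,\dots$ such that the vectors $y_0=\mathbf 1$, $y_{k+1}=T_{i_k}y_k$ satisfy $g(y_k)\ge(\rho^k-1)/k$ for all $k\ge1$.*

*(iv) If $g(y)=c\min_{i\in I}y^i$, then $\rho=(1+c)^{1/|I|}$.*

**Proof.** The maps $T_w$ are nondecreasing, Lipschitz and positively homogeneous. Hence
$$\|T_wy\|\le\|T_w\mathbf 1\|\,\|y\|. \tag{10}$$
Each step adds the current value of $g$ to one coordinate, and this value never decreases. Hence
$$\|T_w\mathbf 1\|\le1+|w|\,g(T_w\mathbf 1). \tag{11}$$

(i) By (10), $\alpha_{k+l}\le\alpha_k\alpha_l$, so a finite limit exists by Fekete's lemma. Since $g(y)\ge\min_iy^i$, applying $T_1,\dots,T_n$ in turn at least doubles the smallest coordinate.

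(ii) Choose $m\geq1$ with $\alpha_m\le\lambda^m$, and put $\psi(y)=\max_{0\le|w|<m}\lambda^{-|w|}\|T_wy\|$. This function is nondecreasing and Lipschitz, vanishes at 0, and satisfies $\psi(y)\ge\|y\|\geq g(y)/C$. By (10), allowing $|w|=m$ does not change the maximum. So $\psi(T_iy)\le\lambda\psi(y)$.

(iii) By (11), it is enough to find an infinite word all of whose prefixes $w$ satisfy $\|T_w\mathbf 1\|\ge\rho^{|w|}$. Suppose there is none. By König's lemma there is $m$ such that every word of length $m$ has a nonempty prefix $w$ with $\|T_w\mathbf 1\|<\rho^{|w|}$. There are finitely many such prefixes, so they all satisfy $\|T_w\mathbf 1\|\le\gamma^{|w|}$ for some $\gamma\in(1,\rho)$. Any word can be cut into such pieces and a remainder shorter than $m$. By (10), $\alpha_k\le\alpha_m\gamma^k$ for all $k$, which contradicts the definition of $\rho$.

(iv) Put $\lambda=(1+c)^{1/|I|}$. Cycling through $I$ shows that $\rho\ge\lambda$. Lemma 10 gives $g(T_w\mathbf 1)\le C\lambda^{|w|}$, and then (11) gives $\rho\le\lambda$. ∎

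## 6 Discussion

1. The rule of Theorem 3 needs very little beyond finite memory. Apart from the payoff table and bookkeeping whose size depends only on $A$, a player stores one counter. Its value at time $t$ is almost surely $O(\log\log t)$, so it takes $O(\log\log\log t)$ bits.

2. The lower bound does not come from conflicting interests. If all players have the same payoff function in $u$, the game $v$ in Lemma 7 can be chosen with the same property. So Theorem 1(c) remains true when both its hypothesis and its conclusion are restricted to generic common-interest games.

3. As in [2], payoffs are observed exactly and all players start together. The search is exhaustive, so the additive constants in our upper bounds grow with $|A|$. Genericity cannot simply be dropped, since in general games even frequency $1-\varepsilon$ is unattainable for $\varepsilon<\frac12$ [2, Theorem 11].

4. Without additional information we have determined the optimum up to an additive constant. For a general information structure, Theorem 6 determines only the leading term. We leave open whether the remainder is always bounded.
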